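# Fairness and Approximate Strategy-Proofness in Automated Market Makers

Claude

*Autonomous unpublished manuscript*

## Abstract

Feys (2026) proved that no rule for choosing a weighted-product pool on $n\ge3$ assets is both Arrovian and strategy-proof. We strengthen this impossibility in the same model, with deterministic rules, $m\ge2$ liquidity providers and preferences given by Aitchison distance. The *manipulation ratio* of a rule is the worst-case factor by which one provider can reduce its distance to the outcome by misreporting.

Neither continuity nor independence is needed for the following bounds. If $n\ge3$ and $m$ is even, every anonymous Pareto-efficient rule has infinite ratio. If $n\ge4$, every such rule has ratio at least $1+c$, where $c>0$ is a non-explicit constant independent of $n$ and $m$. Anonymity can also be removed: for $n\ge4$, an efficient rule with finite ratio that satisfies independence for a single asset pair is a dictatorship. For $n=3$ the same holds under independence for all three pairs.

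## 1 Introduction

### 1.1 The Question

The liquidity providers (LPs) of a weighted-product market maker may disagree about its weights. Feys (2026) asked whether a vote can settle the disagreement. His main theorem says that, with three or more assets, strategy-proofness is incompatible with a set of axioms that he calls the Arrovian core. The core includes Pareto efficiency, anonymity, continuity, and an independence condition (IIA) for every pair of assets.

A designer might respond with two concessions. The first is to give up IIA, wholly or for most pairs. The second is to tolerate misreports that improve an LP's loss by at most a fixed factor. We ask how much of the impossibility remains when both concessions are made together.

### 1.2 Contributions

Write $\rho\in[1,\infty]$ for the manipulation ratio, so that strategy-proofness means $\rho=1$. We prove a characterization and an impossibility. Both concern Pareto-efficient rules, and neither assumes continuity.

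The characterization (Theorem 4.1) does not assume anonymity. For $n\ge4$, IIA for one pair together with $\rho<\infty$ forces a dictatorship. For $n=3$, IIA for all three pairs does the same, and IIA for two pairs does so when $\rho<2/\sqrt3$. That threshold is sharp for $m\ge3$. Feys's impossibility follows by taking $\rho=1$ and adding anonymity.

The impossibility (Theorem 5.1) uses no IIA at all. An anonymous rule has $\rho=\infty$ when $n\ge3$ and $m$ is even. When $n\ge4$, it has $\rho\ge1+c$ for every $m\ge2$, so manipulability does not fade as the pool gains members. When $n\ge4$ and the rule is merely nondictatorial, $\rho\ge1+c/m$.

### 1.3 The Design Fork and Scope

With four or more assets, a designer who keeps efficiency and anonymity must accept a fixed minimum of manipulability, whatever other axioms are abandoned. This conclusion is for deterministic rules defined on all profiles of Aitchison-distance preferences. The constant $c$ comes from compactness arguments, and we give no numerical value for it.

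### 1.4 Related Literature

In log-ratio coordinates the model is Euclidean facility location. The closest earlier result is due to Peters, van der Stel and Storcken (1992). They show that in dimension at least two, an efficient, anonymous and exactly strategy-proof rule exists only in the plane with an odd population, where it is a coordinatewise median. This already removes IIA and continuity from Feys's theorem unless $n=3$ and $m$ is odd. Theorem 5.1 strengthens every impossibility case of their result, either to an infinite ratio or to a gap uniform in population and dimension.

Exact strategy-proofness in the plane was studied by Kim and Roush (1984), Peters et al. (1993) and van der Stel (2000). We use results from the first two papers, stated in Section 3.3. Jia (2026) extends the continuity theorem of Peters et al. to all dimensions. He also classifies the unanimous, anonymous, translation-equivariant strategy-proof rules with bounded individual influence. Dictatorship theorems are known under group strategy-proofness (Bordes, Laffond and Le Breton, 2011) and for outcomes on a strictly convex surface (Chen and Wang, 2026). All of these results use exact incentive constraints.

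The multiplicative relaxation is not ours. El-Mhamdi et al. (2023) show that the geometric median admits no bound on the ratio that is valid for all populations. Our lower bounds cover every anonymous efficient rule. Fullerton, Hu and Plaxton (2025) use a constant-factor relaxation to obtain positive results for two facilities, so an exact impossibility need not survive it.

Option sets go back to Laffond and to Barberà and Peleg (1990); see Bordes et al. (2011). Merging voters into blocks and passing to winning coalitions are standard devices.

### 1.5 Executive Summary

The table gives the infimum of $\rho$ over anonymous efficient rules. The entries equal to $1$ are classical.

| | $m$ even | $m=3$ | $m\ge5$ odd |
|---|---|---|---|
| $n=2$ | $1$ | $1$ | $1$ |
| $n=3$ | $\infty$ | $1$ | $1$ |
| $n\ge4$ | $\infty$ | in $[1+c,\,2/\sqrt3]$ | at least $1+c$ |

### 1.6 Outline

Sections 2 and 3 give the model and basic tools. Section 4 proves the characterization and Section 5 the impossibility. Section 6 gives examples that limit both. Sections 7 and 8 treat pool design and opinion pooling, and Section 9 lists open questions.

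## 2 Setup

A pool is a trading function $\prod_i I_i^{\alpha_i}$, with $\alpha$ in the open simplex on $n$ assets. The centered log-ratio map
$$\operatorname{clr}(\alpha)_i=\log\alpha_i-\tfrac1n\textstyle\sum_j\log\alpha_j$$
identifies pools with points of $H=\{x\in\mathbb R^n:\sum_i x_i=0\}$, a space of dimension $n-1$. Aitchison distance is the Euclidean distance $|x-y|$ on $H$. The quantity $\log(\alpha_i/\alpha_j)$ becomes the linear functional $\lambda_{ij}(x)=x_i-x_j$.

Each of $m\ge2$ LPs has a peak in $H$, and its loss is the distance from that peak to the chosen pool. A mechanism takes reported peaks and deposits as inputs. Fixing the deposits gives a *rule* $f:H^m\to H$. Our theorems apply separately at each deposit profile, and a dictator may depend on the deposits.

We also use the word "rule" for such maps on other Euclidean spaces. The notation $a^k$ stands for $k$ reports equal to $a$. Limits of rules are taken pointwise along a fixed free ultrafilter on $\mathbb N$, so that every bounded sequence has a limit.

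## 3 Axioms

### 3.1 Fairness

We keep Feys's labels.

- **(A2) Efficiency.** The outcome lies in the convex hull of the reports. For Euclidean preferences this hull is the Pareto set.
- **(A3$_{ij}$) IIA for the pair $\{i,j\}$.** The value of $\lambda_{ij}$ at the outcome depends only on its values at the reports.
- **(A4) Anonymity.** Permuting the reports does not change the outcome.

A mechanism in the Arrovian core gives, at equal deposits, a rule satisfying (A2), (A4) and every (A3$_{ij}$). A *dictatorship* always returns the report of one fixed LP. An efficient rule restricts to an efficient rule on every affine subspace.

### 3.2 Approximate Strategy-Proofness

For finite $\rho\ge1$, consider the following condition.

- **(SP$_\rho$)** For every profile $x$, LP $\ell$ and misreport $y$,
$$|f(x)-x_\ell|\le\rho\,|f(y,x_{-\ell})-x_\ell|.$$

The *manipulation ratio* $\rho(f)$ is the least such $\rho$, or $\infty$ if there is none.

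Fix the reports outside a nonempty set $S$ of LPs, and let $T(x)$ be the outcome when all of $S$ report $x$. We then call $S$ a *block*, and the range $Q$ of $T$ its *option set*.

**Lemma 3.1 (Blocks and replacement).** *Let $f$ satisfy (SP$_\rho$).*

*(a) We have $|T(x)-x|\le\rho^{|S|}\operatorname{dist}(x,Q)$. Hence $Q$ is closed and is the set of fixed points of $T$.*

*(b) Replacing any reports by the outcome preserves the outcome. Hence $Q$ contains every outcome that $S$ can obtain with unequal reports.*

*(c) If $\rho=1$, moving a report along the segment toward the outcome preserves the outcome.*

*Proof.* For (a), change the reports in $S$ from $x$ to $y$ one at a time. Each change divides the distance from $x$ to the outcome by at most $\rho$. For (b), apply (a) to one LP at a time. For (c), the old outcome is the unique point of that LP's option set nearest to the moved report. ∎

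We refer to (b) as *replacement*.

### 3.3 Tools for Exact Rules

We use the following published results on strategy-proof rules in the Euclidean plane.

- **(P1)** Such a rule is continuous if and only if its range is convex. In that case every one-LP option set is convex (Peters et al., 1993, Theorems 2 and 5).
- **(P2)** If such a rule for $m\ge2$ LPs is continuous and anonymous, then there are orthogonal axes in which each coordinate of the outcome is the median of the $m$ reported coordinates and $m+1$ constants in $[-\infty,\infty]$ (Kim and Roush, 1984). In particular, its range is a product of intervals along those axes.

**Lemma 3.2.** *Let $Q\subset\mathbb R^3$ be closed and nonempty, and let $L$ be a line.*

*(a) If each $x$ has a nearest point of $Q$ in a plane containing $x$ and $L$, then $Q$ is invariant under rotations about $L$.*

*(b) If $L\subset Q$ and each $x\notin Q$ has a nearest point on the perpendicular segment from $x$ to $L$, then $\operatorname{dist}(x,Q)$ is a nondecreasing function of $\operatorname{dist}(x,L)$.*

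*Proof.* The function $\operatorname{dist}(\cdot,Q)$ is Lipschitz. Where it is differentiable, its gradient is $0$ on $Q$, and is $(x-z)/|x-z|$ off $Q$, for any nearest point $z$. In cylindrical coordinates its angular derivative therefore vanishes almost everywhere. In case (b) its axial derivative also vanishes, and its radial derivative is nonnegative. ∎

## 4 Characterization: Bounded Manipulation and Dictatorship

**Theorem 4.1 (Characterization).** *Let $f$ be efficient with $\rho(f)<\infty$. Then $f$ is a dictatorship in each of the following cases:*

*(a) $n\ge4$ and IIA holds for at least one pair;*

*(b) $n=3$ and IIA holds for all three pairs;*

*(c) $n=3$, IIA holds for two pairs, and $\rho(f)<2/\sqrt3$;*

*(d) $n\ge3$ and $m=2$.*

*Conversely, a dictatorship is efficient and strategy-proof and satisfies IIA for every pair.*

The proof starts with two LPs, derives a system of winning coalitions, and only then uses IIA.

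### 4.1 Two Providers

**Lemma 4.2 (Spiral lemma).** *Let $\Omega$ be open and convex in $\mathbb R^d$, with $d\ge2$. Let $Q$ be relatively closed in $\Omega$, let $y\in Q$, and let $K\ge1$. Suppose that each $x\in\Omega$ is within $K\operatorname{dist}(x,Q)$ of a point of $Q\cap[y,x]$.*

*If $\overline B(y,r)\subset\Omega$ and $Q$ has a point at distance at least $r$ from $y$, then $Q\supset B(y,2^{-N}r)$, where $N=\lceil2\pi K\rceil$.*

*Proof.* First, $Q$ is star-shaped about $y$. Otherwise some segment from $y$ to a point of $Q$ contains a gap of $Q$. A point of the gap very close to its outer end violates the hypothesis.

Now let $w\in Q$ with $|w-y|=s\le r$. Take $x$ with $|x-y|=s$ and $\angle wyx\le1/(2K)$. Then $\operatorname{dist}(x,Q)\le s/(2K)$, so $Q\cap[y,x]$ has a point within $s/2$ of $x$. Thus the midpoint of $[y,x]$ lies in $Q$. Starting at radius $r$, we can reach any direction in $N$ such steps, because $d\ge2$. ∎

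**Lemma 4.3.** *Let $\Omega$ be as above. If $g:\Omega^2\to\Omega$ satisfies $g(x,y)\in[x,y]$ and (SP$_K$) for some finite $K$, then $g$ is a dictatorship.*

*Proof.* Let $Q_1(y)$ and $Q_2(x)$ be the two option sets. They satisfy the hypothesis of Lemma 4.2, with centers $y$ and $x$ respectively. Put $U_i=\{w:Q_i(w)\ne\{w\}\}$.

Let $w\in U_1$, and choose $x_0\ne w$ with $g(x_0,w)=x_0$. The incentive constraint of LP 2 gives $|g(x_0,y)-w|\ge|x_0-w|/K$ for every $y$. By Lemma 4.2, for all $y$ near $w$, the set $Q_1(y)$ contains a ball about $y$ whose radius does not depend on $y$. So $g(x,y)=x$ for all $x,y$ near $w$. Likewise $g(x,y)=y$ near any point of $U_2$. Hence $U_1\cap U_2=\varnothing$.

Suppose $x\in U_1$ and $y\in U_2$. Then $x\ne y$. But $y\notin U_1$ gives $g(x,y)=y$, while $x\notin U_2$ gives $g(x,y)=x$. So one of $U_1,U_2$ is empty, and $g$ is a dictatorship. ∎

### 4.2 Winning Coalitions

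Call $S$ *winning* if the outcome is $x$ whenever all of $S$ report $x$. Call a three-LP rule a *majority rule* if any two equal reports determine the outcome to be their common value.

**Lemma 4.4.** *Let $n\ge3$, and let $f$ be efficient and satisfy (SP$_\rho$).*

*(a) For each $S$, exactly one of $S$ and its complement is winning.*

*(b) If $f$ is not a dictatorship, the LPs split into three nonempty blocks $A,B,C$, with $|C|=1$, any two of which form a winning coalition.*

*Proof.* (a) We may assume that $S$ and $S^c$ are nonempty. By Lemmas 3.1 and 4.3, one of them, say $S$, dictates in the two-block rule. Let $S$ report $x$, let the others report anything, and call the outcome $z$. Replacing all reports outside $S$ by $z$ shows that $z=x$. Two disjoint coalitions cannot both win.

(b) No singleton wins. Take a minimal winning $S$ and $i\in S$, and put $A=S\setminus\{i\}$, $B=S^c$, $C=\{i\}$. Since $A$ and $C$ do not win, $B\cup C$ and $A\cup B$ do. This also shows that $B$ is nonempty. ∎

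In case (b), let $h(a,b,x)$ be the outcome when $A,B,C$ report $a,b,x$. It is an efficient majority rule with ratio at most $\rho^m$.

### 4.3 Proof of Theorem 4.1

Part (d) is Lemma 4.3, and the converse is immediate. For the other parts, suppose $f$ is not a dictatorship, and take $h$ as above with $\rho=\rho(f)$.

Suppose IIA holds for $\{i,j\}$ and two blocks report the same value of $\lambda_{ij}$. Then the outcome has that value too, because by IIA we may make the two reports equal.

(a) Let $\Pi=\ker\lambda_{ij}$, which has dimension at least two, and fix $x\notin\Pi$. For $a,b\in\Pi$ the outcome lies in $\Pi\cap\operatorname{conv}\{a,b,x\}=[a,b]$. By Lemma 4.3 we may assume that $h(a,b,x)=a$ for all $a,b\in\Pi$. The LP in $C$ can obtain $b$ by reporting it. So $|a-x|\le\rho|b-x|$ for all $a,b\in\Pi$, which fails for distant $a$.

(b) Take a nondegenerate triangle with sides parallel to the three kernels. The outcome at its vertices must lie on all three side lines, which is impossible.

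(c) The two kernels meet at $60^\circ$. Take a triangle $abx$ with $ab$ and $bx$ parallel to them, with angle $60^\circ$ at $b$ and a right angle at $a$. The outcome is $b$, and the LP in $C$ can obtain $a$. Hence $\rho\ge|x-b|/|x-a|=2/\sqrt3$. ∎

## 5 The Impossibility of Fair, Nearly Strategy-Proof Aggregation

### 5.1 Statement of the Impossibility

**Theorem 5.1 (Impossibility).** *There is an absolute constant $c>0$ such that the following hold for every efficient rule $f$ with $m\ge2$ LPs.*

*(a) If $n\ge3$, $m$ is even and $f$ is anonymous, then $\rho(f)=\infty$.*

*(b) If $n\ge4$ and $f$ is anonymous, then $\rho(f)\ge1+c$.*

*(c) If $n\ge4$ and $f$ is not a dictatorship, then $\rho(f)\ge1+c/m$.*

Most of the work goes into (b). The bound $\rho^{|S|}$ for a large block can be enormous even when $\rho$ is near $1$. We therefore use near-truthfulness only for at most three LPs at a time. For larger blocks we use only that the ratio is finite.

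### 5.2 Three Blocks

**Lemma 5.2.** *There is $\sigma_0>1$ such that every efficient majority rule on $\mathbb R^3$ has ratio at least $\sigma_0$.*

*Proof.* Otherwise a pointwise limit gives an efficient, strategy-proof majority rule $h$. By (P1), it is continuous on each plane. Consider one LP's option set when the other two reports are distinct. By Lemma 3.2 it is rotation invariant about the line through those reports. Its sections by planes through that line are convex by (P1), so it is convex. It contains both reports, and hence $h$ is the median on collinear profiles. Write $O(a,b)$ for the option set of LP 3.

*Step 1: normal cones.* Fix $z$. For nonzero $u,w$, the equation $h(z+u,z,z+w)=z$ says that $w$ is an outer normal of $O(z+u,z)$ at $z$. It is therefore equivalent to $\angle(u,w)\ge\varphi(u)$, for some $\varphi(u)\in[\pi/2,\pi]$. Using LP 1's option set instead, it is equivalent to $\angle(u,w)\ge\psi(w)$ for some $\psi(w)$.

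Consequently, if $\angle(u,w)=\angle(u',w)=\varphi(u)$, then $\varphi(u')\le\varphi(u)$. Such a $w$ exists whenever $\angle(u,u')\le2(\pi-\varphi(u))$. Chaining these comparisons shows that any value of $\varphi$ below $\pi$ is its maximum. So $\varphi$ is a constant, which we call $\varphi_2(z)$.

Define $\varphi_1(z)$ in the same way, with LP 1 at $z$. For $a\ne b$,
$$O(a,b)\text{ lies in a line}\iff\varphi_1(a)=\pi/2\iff\varphi_2(b)=\pi/2 .$$

*Step 2: approaching an endpoint.* The outcome at a nondegenerate triangle misses one of its side lines. After relabeling, some $O(a,b)$ does not lie in a line. The equivalences then give $\varphi_1>\pi/2$ everywhere.

Fix a plane $P$ through $a,b$. Choose relative boundary points $z_j\ne b$ of $O(a,b)\cap P$ that tend to $b$, with unit outer normals $u_j$ parallel to $P$. Put $v_j=(b-z_j)/|b-z_j|$, and pass to limits $u,v$. Since $u_j\cdot v_j\le0$, we have $u\cdot v\le0$. Since $u$ is an outer normal at $b$, we also have $u\cdot v\ge0$.

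Replacement gives $h(z_j,b,z_j+u_j)=z_j$. So $\varphi_1(z_j)\le\angle(u_j,v_j)\to\pi/2$. For any $u',v'$ parallel to $P$ and forming an obtuse angle, it follows that $h(z_j,z_j+v',z_j+u')=z_j$ for large $j$. Continuity on $P$ now gives $\varphi_1(b)=\pi/2$, a contradiction. ∎

### 5.3 A Pivotal Provider Can Reach the Whole Segment

Under (SP$_\rho$) we cannot appeal to convexity of option sets. The next lemma supplies what we need instead.

**Lemma 5.3 (Segment lemma).** *Let $f$ be efficient in dimension at least two, with $\rho(f)\le1+10^{-4}$. Partition the LPs into $A,B,\{i\}$ so that $A\cup\{i\}$ and $B\cup\{i\}$ are winning. When $A$ reports $a$ and $B$ reports $b$, the option set $O(a,b)$ of $i$ contains $[a,b]$.*

A gap in the segment would give two nearly equal reports of $i$, one favoring $A$ and one favoring $B$. We rotate the two blocks through a half turn and show that neither report can change sides.

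*Proof.* Put $\varepsilon=10^{-4}$, $\rho=1+\varepsilon$, $K=\rho^m$ and $\eta=\varepsilon/K$. The set $O(a,b)$ contains $a$ and $b$. Identify their line with $\mathbb R$, with $a<b$. Suppose $(u,v)$ is a component of $[a,b]\setminus O(a,b)$, of length $g$.

*Step 1: making the gap almost the whole segment.* Subdivide $[u,v]$ finely. This gives arbitrarily close reports $p<q$ of $i$ whose outcomes satisfy $z^-\le u$ and $z^+\ge v$. The incentive constraint of $i$ gives
$$p-z^-\le\rho\min(p-u,v-p),\qquad z^+-q\le\rho\min(q-u,v-q).$$
If $q-p\le\varepsilon g/4$, then $p,q$ are within $\varepsilon g/2$ of the midpoint of the gap. Also $u-z^-\le\varepsilon g$ and $z^+-v\le\varepsilon g$.

Replace $a$ by $z^-$. By replacement, $\operatorname{dist}(p,O(z^-,b))\ge(p-u)/\rho$. So the new option set has a gap containing $[u+2\varepsilon g,\,v-2\varepsilon g]$. Apply the same operation on the right side of this new gap. After renaming, $u-a$ and $b-v$ are both at most $7\varepsilon g$.

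Choose $p,q$ for this last gap, and put the origin at their midpoint. Thus $p=-\xi e_0$ and $q=\xi e_0$ for a unit vector $e_0$. From now on $p,q$ stay fixed, and $z^-,z^+$ denote their outcomes at the current reports of $A\cup B$.

Say that the reports are in *state* $(e,s)$, for a unit vector $e$ and $s>0$, if:

- all of $A$ report $-se$, and all of $B$ report one point $te$;
- each of $te$, $z^+$ and $-z^-$ is within $s/50$ of $se$.

We have reached a state $(e_0,s_0)$ with $s_0\ge g/3$, and $\xi$ can be chosen as small as we wish.

*Step 2: one round.* Suppose we are in state $(e,s)$, with $\xi\le s/1000$ and $\operatorname{dist}(q,\mathbb Re)\le\eta s$. Let $e'$ be a unit vector with $|e'-e|\le\eta$. We claim that we can reach a state $(e',s')$ with $0.97s\le s'\le(1-\eta)s$.

All reports used in this round lie within $2\eta s$ of $\mathbb Re$, so all outcomes do too. The incentive constraint of $i$ gives $|z^\pm|\le\rho|z^\mp|+(1+\rho)\xi$. Hence, whenever one of the two norms is at most $1.01s$,
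$$\big||z^+|-|z^-|\big|\le s/400.\tag{1}$$

Initially $z^-\in\operatorname{conv}\{-se,0,p\}$, so $0.98s\le|z^-|\le s$. Put $s'=(1-\eta)|z^-|$ and $a'=-s'e'$. Then $|a'-z^-|\le5\eta s$.

Move the members of $A$ to $a'$ one at a time. Those already moved could restore the initial $z^-$ by reporting it. By Lemma 3.1, the current $z^-$ stays within $5K\eta s\le s/1000$ of $a'$. By (1), the current $z^+$ is within $s/200$ of either $s'e'$ or $-s'e'$. It starts near $s'e'$ and cannot switch. At a switch, an LP with peak $-se$ would lower its loss from at least $1.9s$ to at most $0.1s$ by reporting $a'$.

Next put $t'=|z^+|$ and $b'=t'e'$. Then $|t'-s'|\le s/200$ and $|b'-z^+|\le5\eta s$. Move the members of $B$ to $b'$ one at a time. By the same argument, $z^+$ stays within $s/1000$ of $b'$, and $z^-$ stays within $s/200$ of $-t'e'$. The final reports are in state $(e',s')$.

*Step 3: a half turn.* Put $N=\lceil\pi/\eta\rceil$, and choose $\xi\le\eta(0.97)^Ng/3$ in Step 1. Then $N$ rounds take $e_0$ to $-e_0$.

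Now $p,q\in\mathbb Re$ again. Continue with $e'=e=-e_0$ until $970\xi\le s<1000\xi$. By efficiency, $z^-=-\alpha e$ and $z^+=\beta e$ with $\alpha,\beta\in[0.98s,1.02s]$. But $p=\xi e$ and $q=-\xi e$. The incentive constraint of $i$ gives
$$\alpha+\xi\le\rho(\beta-\xi),\qquad\beta+\xi\le\rho(\alpha-\xi).$$
Adding these yields $4\xi\le\varepsilon(\alpha+\beta)<\xi$, a contradiction. ∎

### 5.4 Excluding a Cylindrical Range

Write $\mathbb R^3=\mathbb R^2\times\mathbb R$, and call the last coordinate *height*. Let $L$ be the vertical axis and $\mathbb D$ the closed unit disc.

**Lemma 5.4 (Cylinder lemma).** *No anonymous strategy-proof three-LP rule $g$ on $\mathbb R^3$ has all of the following properties:*

*(i) its range is $\mathbb D\times\mathbb R$;*

*(ii) if the reports lie in a plane containing $L$, so does the outcome;*

*(iii) the outcome is at least as high as every report.*

*Proof.* Suppose that $g$ exists.

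*Step 1: a planar limit.* For $x\in\mathbb R^2$, let $\Sigma(x)$ be the option set of $\{2,3\}$ when LP 1 reports $(x,0)$. It is a closed subset of $\mathbb D\times[0,\infty)$. Its floor
$$F(x)=\{\zeta:(\zeta,0)\in\Sigma(x)\}$$
contains the point of $\mathbb D$ nearest to $x$, since a unanimous profile yields the nearest point of the range.

Suppose $y_t\to y$ and $s_t\to\infty$, and let $(\omega_t,\theta_t)$ be a point of $\Sigma(x)$ nearest to $(y_t,-s_t)$. Then
$$|\omega_t-y_t|^2+2s_t\theta_t\le\operatorname{dist}(y_t,F(x))^2 .$$
Thus $\theta_t\to0$ and $\lim\omega_t\in F(x)$. The same inequality then shows that
$$\lim\omega_t\text{ is a point of }F(x)\text{ nearest to }y,\qquad s_t\theta_t\to0.\tag{2}$$

Now write $z_t=(\zeta_t,\tau_t)=g((x,0),(y,-t),(w,-t))$, and define $G(x,y,w)=\zeta=\lim\zeta_t$. We claim that $t\tau_t\to0$.

LP 2 could copy LP 3's report. By (2), its squared loss is therefore at most $t^2+O(1)$. So $t\tau_t$ is bounded and $\zeta\in F(x)$. Fix $\mu\in(0,1)$ and move LP 3's report to $z_t+\mu((w,-t)-z_t)$, which preserves the outcome. If LP 2 copies this new report, (2) shows that the resulting outcomes have height $o(1/t)$, with horizontal limit within $2\mu|w-\zeta|$ of $\zeta$. Hence
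$$|\zeta-y|^2+2\lim t\tau_t\le\big(|\zeta-y|+2\mu|w-\zeta|\big)^2 .$$
Letting $\mu\to0$ proves the claim.

It follows that all three incentive constraints pass to $G$, after subtracting $t^2$ from the squared losses of LPs 2 and 3. So $G$ is strategy-proof, and it is symmetric in $y,w$. By (2), the range of $G(x,\cdot,\cdot)$ is $F(x)$, and the range of $G$ is $\mathbb D$. By (P1), $G$ is continuous. By (P2), each $F(x)$ is a rectangle, possibly degenerate.

*Step 2: the center.* By (ii) and Lemma 3.2, $F(0)$ is rotation invariant. So $F(0)=\{0\}$.

Apply (P1) and (P2) to the restriction of $g$ to a plane containing $L$. Its range is a vertical strip, so its axes are horizontal and vertical. Hence on each line through $0$,
$$G(x,y,w)=\operatorname{median}(x,y,w,-1,c_1,c_2,1),\qquad-1\le c_1\le c_2\le1 .$$
The equations $G(0,1,1)=G(0,-1,-1)=0$ force $c_1=c_2=0$. Thus $G(x,0,0)=0$, and $0\in F(x)$ for every $x$.

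*Step 3: the boundary.* The two-LP rule $\Gamma(x,y)=G(x,y,y)$ is continuous and strategy-proof, and it projects $y$ onto $F(x)$. If $z=\Gamma(x,y)$ is interior to $\mathbb D$, then
$$(x-z)\cdot(y-z)\le0.\tag{3}$$
Indeed, for small $\mu>0$ the report $y'=z+\mu(y-z)$ lies in $\mathbb D$ and preserves the outcome. LP 1 can then obtain $y'$, so $|x-z|\le|x-y'|$.

Fix a unit vector $e$ and let $Y=\{y:y\cdot e>1\}$. The set of $y\in Y$ with $\Gamma(2e,y)=e$ is closed in $Y$ and contains $2e$. It is also open. Near any of its points, (3) fails, so the outcome is a point of the unit circle near $e$. But the rectangle $F(2e)$ meets the circle in finitely many points. So this set is all of $Y$.

For $y\in Y$, LP 1's option set is convex and contains $e$ and $\Gamma(0,y)=0$. Hence $\Gamma(re,y)=re$ for $0\le r\le1$. Every vector with positive $e$-component is therefore an outer normal of $F(re)$ at $re$. This forces $F(re)\subset\mathbb Re$.

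Finally, take $y=(\frac12,0)$, $x=(0,\frac12)$ and $x'=(\frac14,\frac14)$. Then $\Gamma(x,y)=0$ and $\Gamma(x',y)=x'$. Since $|x'-x|<|x|$, LP 1 can manipulate, a contradiction. ∎

### 5.5 Thin and Thick Option Sets

Throughout this subsection, $f$ is an anonymous efficient rule on $\mathbb R^3$ with $m=2k+1\ge7$ and $\rho=\rho(f)\le1+10^{-4}$. By Lemma 4.4, the winning coalitions are those with more than $k$ members. Put
$$h(a,b,x)=f(a^{k-2},b^k,x^3),\qquad\sigma=\rho^3,\qquad K=\rho^m .$$
Then $h$ is a majority rule. Let $R(a,b)$ be the option set of its third block. For $a\ne b$,
$$R(a,b)\text{ meets the line }ab\text{ exactly in }[a,b].\tag{4}$$
To see this, note that $R(a,b)$ contains $[a,b]$ by Lemmas 5.3 and 3.1(b). Suppose it contained $x$ beyond $a$. Replacement would give $f(x^k,b^k,a)=x$, contrary to Lemma 5.3. Suppose it contained $x$ beyond $b$. Replacement and anonymity would give $h(a,x,b)=x$, although $b\in[a,x]\subset R(a,x)$.

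If $z=h(a,b,x)$, then $h(z,b,x)=h(a,z,x)=z$. So (4) gives
$$|x-z|\le\sigma\operatorname{dist}\big(x,[z,a]\cup[z,b]\big).\tag{5}$$

Let $U_\delta(a,b)$ be the set of points $w$ off the line $ab$ with $\angle wab<\delta$ and $\angle wba<\delta$. It is a double cone with its axis removed, so it is connected. Call $(a,b)$ *thin* if $R(a,b)=[a,b]$, and *thick* if $R(a,b)\supset U_\delta(a,b)$.

**Lemma 5.5 (Dichotomy).** *There are absolute constants $\delta\in(0,\pi/4)$ and $\rho_1>1$ such that, if $\rho\le\rho_1$, every pair $a\ne b$ is thin or thick.*

*Proof.* *Step 1: if $(a,b)$ is not thin, then $R(a,b)$ meets every $U_\delta(a,b)$.* By (4) there is $w\in R(a,b)$ at distance $t>0$ from the line $ab$. Take $x\in[w,a]$ with $|x-w|=t/(2+2\sigma)$, and put $w'=h(a,b,x)$. Then $|w'-w|\le t/2$, so $w'$ is off the line. It also lies in the triangle $abx$. Thus the angle at $a$ does not increase, and a direct computation gives
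$$\cot\angle w'ba\ \ge\ \cot\angle xba\ \ge\ \cot\angle wba+\frac{|a-b|}{(2+2\sigma)|w-a|}.$$
Alternate this step with its mirror image. All the points stay in the first triangle, so the increments are bounded below. Both angles therefore tend to $0$.

Since $U_\delta(a,b)$ is connected, it remains to show that it contains no boundary point of $R(a,b)$, for suitable $\delta$ and $\rho_1$. Suppose not. Then there are rules $f_j$, with arbitrary populations and with $\rho_j\to1$, which after similarities satisfy the following:

- $a_j,b_j\in L$, with heights tending to $-\infty$ and $+\infty$ respectively;
- the point $e_1=(1,0,0)$ is outside $R_j=R(a_j,b_j)$, but $\operatorname{dist}(e_1,R_j)\to0$.

*Step 2: the complement of $R_j$ does not vanish in the limit.* Put $\phi(t)=\operatorname{dist}(te_1,R_j)$, so that $\phi(t)\le t$. For $t\in[1,3]$ with $\phi(t)>0$, efficiency and (5) show that the direction of $te_1-h_j(a_j,b_j,te_1)$ tends to $e_1$, uniformly in $t$.

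Suppose $1\le t\le2$ and $\phi(t)=r>0$. Put $t'=t+r/2$, so that $\phi(t')\ge r/2$. The outcome at $t'e_1$ lies almost exactly in direction $-e_1$ from that point, and it lies outside $B(te_1,r)$. For large $j$, its distance from $t'e_1$ is therefore at least $1.4r$. Hence $\phi(t')\ge1.4r/\sigma_j\ge1.25r$, which means
$$\phi(t')-\phi(t)\ge(t'-t)/2 .$$
Iterating from $t=1$ gives some $t\in(2,3]$ with $\phi(t)\ge1/2$.

*Step 3: the limit rule.* Define
$$g(x,y,w)=\lim_j f_j(a_j^{k_j-2},b_j^{k_j},x,y,w).$$
The sequence is bounded when $x=y=w$, because $0\in R_j$. Applying Lemma 3.1 to a block of two LPs and then to one LP shows that it is bounded in general. The rule $g$ is anonymous and strategy-proof. Its range $R$ satisfies
$$\operatorname{dist}(x,R)=|g(x,x,x)-x|=\lim_j\operatorname{dist}(x,R_j).$$
So $R$ contains $L$ and $e_1$, and Step 2 shows that $R\ne\mathbb R^3$.

By efficiency and (5), $g(x,x,x)$ lies on the perpendicular segment from $x$ to $L$. By Lemma 3.2(b), $R$ is a solid cylinder of finite positive radius. This is property (i) of Lemma 5.4, up to scale. Property (ii) follows from efficiency.

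For (iii), let $z_j$ be the outcome in the definition of $g$, and let $z=\lim z_j$. Replacement gives $f_j(z_j^{k_j},b_j^{k_j},x)=z_j$. By Lemma 5.3, $|x-z_j|\le\rho_j\operatorname{dist}(x,[z_j,b_j])$. So $z$ is the point nearest to $x$ on the upward ray from $z$, and $z$ is at least as high as $x$. The same holds for $y$ and $w$. This contradicts Lemma 5.4. ∎

From now on $\delta$ is the constant of Lemma 5.5.

**Lemma 5.6.** *There is an absolute $\rho_2\in(1,\rho_1]$ such that, if $\rho\le\rho_2$, no pair is thin.*

*Proof.* *Step 1: a test for thinness.* Put $b=0$. For orthonormal vectors $e,e^\perp$ and $t,\gamma>0$, set
$$x=(1+\gamma)te+te^\perp,\qquad W=B(te,3\gamma t).$$
The point $te+te^\perp$ is within $t\cos\delta$ of $U_\delta(te,0)$. By continuity and scaling, we can fix $\gamma>0$, depending only on $\delta$, so that $\cos(\delta/2)<1-3\gamma$ and
$$\operatorname{dist}(x,U_\delta(a',0))\le t\cos(\delta/2)\quad\text{for all }a'\in W .$$
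Choose $\rho_2$ so that $\rho\le\rho_2$ implies $\sigma\cos(\delta/2)<1-3\gamma$ and $\sqrt{\sigma^2-1}<\gamma$. Every point of $W$ is at distance at least $(1-3\gamma)t$ from $x$. By Lemmas 3.1 and 5.5,
$$a'\in W\text{ and }h(a',0,x)\in W\quad\Longrightarrow\quad(a',0)\text{ is thin}.\tag{6}$$

*Step 2: thinness spreads.* Suppose $(a,0)$ is thin. Take $e=a/|a|$ and $0<t\le|a|/2$. Let $Q$ be the first block's option set when the other blocks report $0$ and $x$.

The outcome $h(a,0,x)$ lies on $[0,a]$ and within $\sigma t$ of $x$. So it equals $se$ for some $s$ with $t<s<(1+2\gamma)t$. Let $s_0$ be the least number in $[t,s]$ with $s_0e\in Q$.

Suppose $s_0>t$, and take $s'$ slightly below $s_0$. The outcome $h(s'e,0,x)$ is within $K(s_0-s')$ of $s'e$. By (6), it lies on $[0,s'e]$. This contradicts the minimality of $s_0$. So $te\in Q$.

By Lemma 3.1 and (6), $(a',0)$ is now thin for every $a'$ within $\gamma t/K$ of $te$. Thus we can turn through any angle up to $\gamma/K$ at the cost of halving the radius. After finitely many turns we reach every direction. In summary, there is $\kappa=\kappa(K)\in(0,1)$ such that
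$$(a,b)\text{ thin},\quad0<|a'-b|\le\kappa|a-b|\quad\Longrightarrow\quad(a',b)\text{ thin}.$$

*Step 3: a two-LP rule.* Steps 1 and 2 remain valid with the first two blocks exchanged. Apply the implication once in each variable. If $\kappa|a-b|/2<|a'-b|<\kappa|a-b|$, then $(a',b')$ is thin whenever $0<|b'-a'|\le\kappa^2|a-b|/2$. Hence there is an open ball $\Omega$ in which every pair of distinct points is thin.

Fix $x\in\Omega$. By Lemma 4.3, $h(\cdot,\cdot,x)$ is a dictatorship on $\Omega$. This contradicts $h(x,b',x)=h(a',x,x)=x$. ∎

**Lemma 5.7.** *If $\sigma\le1/\cos(\delta/4)$, then some pair is not thick.*

*Proof.* Suppose all pairs are thick. Fix $a\ne b$ and put $R=R(a,b)$. Let $\tau=\cos(3\delta/4)/\cos(\delta/4)<1$. We claim that every $x\notin R$ admits $x'\in[x,b]$ with
$$|x'-x|\le3\sigma\operatorname{dist}(x,R),\qquad\operatorname{dist}(x',R)\le\tau\operatorname{dist}(x,R).\tag{7}$$

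Let $z=h(a,b,x)$. If $|z-b|\le2|x-z|$, take $x'=b$.

Otherwise, the thick set $R(z,b)$ contains every segment from $z$ of length $|x-z|$ whose direction is within $\delta$ of $b-z$. By replacement, $\operatorname{dist}(x,R(z,b))\ge|x-z|\cos(\delta/4)$. Therefore $\angle xzb\ge\pi/2+3\delta/4$. Let $x'$ be the foot of the perpendicular from $z$ to $[x,b]$. Then $|x'-x|\le|x-z|$ and $|x'-z|\le|x-z|\cos(3\delta/4)$. This proves (7).

Iterating (7) gives a point of $R\cap[x,b]$ within $3\sigma(1-\tau)^{-1}\operatorname{dist}(x,R)$ of $x$. By Lemma 4.2, $R$ contains a neighborhood of $b$. This contradicts (4). ∎

### 5.6 Proof of Theorem 5.1

(a) Suppose $\rho(f)<\infty$. By anonymity, a coalition of size $m/2$ wins if and only if its complement does. This contradicts Lemma 4.4(a).

(c) We may assume that $\rho(f)<\infty$. Restrict the majority rule from Lemma 4.4(b) to a three-dimensional subspace of $H$. Lemma 5.2 gives $\rho(f)^m\ge\sigma_0$. Hence $\rho(f)\ge1+(\log\sigma_0)/m$.

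(b) Part (a) covers even $m$. For $m=3$ and $m=5$, the last bound gives $\rho(f)\ge1+(\log\sigma_0)/5$. For odd $m\ge7$, restrict $f$ to a three-dimensional subspace. Lemmas 5.5–5.7 give
$$\rho(f)>\rho_*:=\min\{1+10^{-4},\ \rho_2,\ (\cos(\delta/4))^{-1/3}\}>1.$$
The theorem follows with $c=\min\{\rho_*-1,(\log\sigma_0)/5\}$. ∎

### 5.7 Interpretation

Feys's proof identifies the fair rules as averages and then manipulates an average. The proofs here use no formula for the rule. When the LPs form two camps, efficiency confines the outcome to the segment between them. For $n\ge3$, a finite ratio then makes one camp win outright, which anonymity forbids when the camps have equal size. An odd population avoids this tie, but for $n\ge4$ the option set of a small pivotal group still forces a fixed gain from misreporting.

## 6 Scope of the Impossibility

**Proposition 6.1.**

*(a) For $n=3$ and odd $m\ge3$, there is an anonymous efficient rule with IIA for two pairs and ratio exactly $2/\sqrt3$.*

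*(b) For $m=3$ and every $n\ge3$, the geometric median is anonymous and efficient, and its ratio is at most $2/\sqrt3$.*

*Proof.* (a) Take the median in each of the coordinates $\lambda_{12}$ and $\lambda_{13}$. Two majorities intersect, so each closed coordinate quadrant at the outcome contains a report. Hence no line strictly separates the outcome from the reports, and the rule is efficient.

In these coordinates, squared distance is proportional to $q(s,t)=s^2-st+t^2$. Put an LP's peak at the origin. Let $(s,t)$ be the truthful outcome and $(s',t')$ the outcome after a misreport. Then $s$ lies between $0$ and $s'$, and $t$ lies between $0$ and $t'$. If $st<0$, then $q(s,t)\le q(s',t')$. Otherwise,
$$q(s,t)\le\max(s^2,t^2)\le\max(s'^2,t'^2)\le\tfrac43q(s',t').$$
Theorem 4.1(c) gives the matching lower bound.

(b) The geometric median of three points is their Fermat point, which is symmetric in the points and lies in their hull. Fix two reports $a,b$. If $a=b$, the outcome is always $a$. Otherwise, the third LP's option set is the convex spindle
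$$S=\{z:\angle azb\ge120^\circ\}\cup\{a,b\},$$
and a peak in $S$ is chosen exactly.

Let $x\notin S$ have outcome $z$. We claim that $x-z$ is within $30^\circ$ of an outer normal of $S$ at $z$.

If $z\notin\{a,b\}$, then $x-z$ bisects the $120^\circ$ angle between $z-a$ and $z-b$. The normal lies inside that angle and makes the angle $90^\circ-\angle abz\in(30^\circ,90^\circ)$ with $z-a$. If $z=a$, then $x-a$ is within $60^\circ$ of $a-b$, and every direction within $30^\circ$ of $a-b$ is normal. The case $z=b$ is symmetric.

The claim gives $\operatorname{dist}(x,S)\ge|x-z|\cos30^\circ$. ∎

For any $m\ge3$, these rules can be applied to the first three LPs alone. So the constant in Theorem 4.1(c) is sharp, and the numbers of pairs in Theorem 4.1(a) and (b) cannot be lowered. Part (b) also shows that Theorem 5.1(a) does not extend to $m=3$. For $n=3$ and odd $m$, the median along orthogonal axes is efficient and strategy-proof. So Theorem 5.1(b) and (c) need $n\ge4$.

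## 7 Practical Implications and the Design Fork

Feys lists dropping IIA as one way around his theorem. If efficiency, anonymity and exact strategy-proofness are kept, the result of Peters et al. (1992) limits that route, among multi-asset pools, to three assets and an odd number of LPs. Theorem 5.1 shows that a tolerance below $1+c$ opens no further case. For an even number of LPs, no finite tolerance does.

IIA can be read as making one exchange ratio auditable from the reports about that ratio. By Theorem 4.1, an efficient nondictatorial rule on four or more assets cannot offer this for even one pair while keeping its manipulation ratio finite.

## 8 The Transferred Impossibility for Opinion Pools

Consider $m\ge2$ experts who report strictly positive distributions on $n$ outcomes. Call a pooling operator a *variable-weight logarithmic pool* if its output is always a normalized weighted geometric mean of the reports. The weights are nonnegative and sum to one, and they may depend on the reports in any way.

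**Corollary 8.1.** *Measure losses by Aitchison distance. An anonymous variable-weight logarithmic pool has infinite manipulation ratio if $n\ge3$ and $m$ is even. It has ratio at least $1+c$ if $n\ge4$.*

*Proof.* In clr coordinates these pools are exactly the efficient rules. Apply Theorem 5.1. ∎

The hull condition cannot be replaced by unanimity and external Bayesianity alone. The coordinatewise lower median in an orthonormal basis of $H$ is continuous, anonymous, unanimous and strategy-proof. It also commutes with common Bayesian updates, which are translations of $H$. The pooling theorem in Feys (2026) must therefore be read with the additional hypothesis of Genest (1984) that pooling acts outcome by outcome, up to normalization.

## 9 Discussion

### 9.1 Scope and Bounds

The ratio is a worst-case relative measure. Our theorems do not bound absolute gains or say how often manipulation pays. Under squared Aitchison loss, each ratio is replaced by its square. Exact efficiency is used throughout, and randomized rules are not covered.

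### 9.2 Open Questions

**(Q1) Odd populations.** For $n\ge4$ and odd $m\ge5$, does any anonymous efficient rule have a finite ratio? We prove only the lower bound $1+c$.

**(Q2) The best constant.** What is the largest $c$ for which Theorem 5.1(b) holds? By Proposition 6.1, it is at most $2/\sqrt3-1$.

**(Q3) Unequal treatment.** Can the bound $1+c/m$ for nondictatorial rules be made independent of $m$?
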